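# A Short Convergence Proof for the Symmetric ADMM with Indefinite Proximal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao and Ma proved that the linearized symmetric ADMM converges, with an ergodic $\mathcal O(1/t)$ rate, for a range of indefinite proximal terms. We give a short, self-contained proof of both results, assuming that a saddle point exists and that the subproblems are solvable from every starting point. The proof measures the constraint residual at the midpoint of two successive $y$-iterates. The negative square caused by the proximal term then disappears, and the one remaining cross term is bounded by a telescoping difference. No prediction-correction reformulation, auxiliary parameter or rank condition is used. For every relaxation factor $\alpha\in(-1,1)$, the argument covers the proximal factors $\tau\in[\frac{3+\alpha}{4},1]$. This interval contains the range of Gao and Ma and reaches the known optimal threshold.

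**Key words:** Convex programming, symmetric ADMM, indefinite proximal term, midpoint residual, ergodic convergence rate

## 1 Introduction

This paper concerns the two-block convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1.1}$$

Here $\theta_i:\Re^{n_i}\to\Re$ are convex, $\mathcal X\subseteq\Re^{n_1}$ and $\mathcal Y\subseteq\Re^{n_2}$ are nonempty, closed and convex, $A\in\Re^{m\times n_1}$, $B\in\Re^{m\times n_2}$ and $b\in\Re^m$. For a penalty $\beta>0$, its Lagrangian and augmented Lagrangian are

$$\mathcal L(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b),\qquad \mathcal L_\beta=\mathcal L+\tfrac\beta2\|Ax+By-b\|^2. \tag{1.2}$$

The alternating direction method of multipliers (ADMM) minimizes $\mathcal L_\beta$ in $x$ and in $y$ in turn and then updates $\lambda$; see [2] for a survey. Gao and Ma [5] studied a symmetric version, with two multiplier updates and a proximal term:

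$$\text{(PID-SADMM)}\quad\begin{cases}
x^{k+1}\in\arg\min\{\mathcal L_\beta(x,y^k,\lambda^k)\mid x\in\mathcal X\},\\
\lambda^{k+\frac12}=\lambda^k-\alpha\beta(Ax^{k+1}+By^k-b),\\
y^{k+1}=\arg\min\{\mathcal L_\beta(x^{k+1},y,\lambda^{k+\frac12})+\frac12\|y-y^k\|_{D_0}^2\mid y\in\mathcal Y\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-\beta(Ax^{k+1}+By^{k+1}-b),
\end{cases} \tag{1.3}$$

where $\|z\|_G^2=z^TGz$ for any symmetric matrix $G$, and

$$D_0=\tau rI-\beta B^TB,\qquad r>\beta\|B^TB\|,\qquad \alpha\in(-1,1). \tag{1.4}$$

The scheme is a linearized form of the generalized ADMM of Eckstein and Bertsekas [4]. Taking $\tau<1$ lengthens the $y$-step, but it may make $D_0$ indefinite.

Li, Sun and Toh [10] allowed indefinite proximal terms in a majorized ADMM. For general convex objectives and $\alpha=0$, He, Ma and Yuan proved convergence for $\tau\in[0.8,1)$ in [7] and lowered the threshold to the optimal value $0.75$ in [8]. Gao and Ma [5, Theorems 4.1 and 5.2] proved convergence of (1.3), with an ergodic $\mathcal O(1/t)$ rate, for

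$$\frac{\alpha^2-\alpha+4}{\alpha^2-2\alpha+5}\le\tau<1. \tag{1.5}$$

Jiang, Wu and Cai [9] then found the optimal threshold for the generalized ADMM, which is $\frac{3+\alpha}4$ in the present notation. More general proximal matrices are treated by Gu, Jiang and Han [6]. The case $\alpha=0$ corresponds to the step-size bound $4/3$ for the Chambolle–Pock method [1, 11, 12].

These analyses involve a good deal of computation. The proof in [5] recasts (1.3) as a prediction-correction method and passes through four block matrices and nine lemmas. The proof in [8] estimates one cross term in two different ways, one of them with an auxiliary parameter, and adds the results. The direct Lyapunov proof in [1], which also allows a general extrapolation parameter, needs several successive completions of squares.

We show that two short lemmas are enough. They give both results of [5] whenever

$$\frac{3+\alpha}{4}\le\tau\le1. \tag{1.6}$$

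This contains (1.5), because

$$\frac{\alpha^2-\alpha+4}{\alpha^2-2\alpha+5}=1-\frac{1-\alpha}{4+(1-\alpha)^2}>1-\frac{1-\alpha}4=\frac{3+\alpha}4 .$$

The idea is to write the whole iteration in terms of the residual at $\frac12(y^k+y^{k+1})$. The proof then has the shape of the textbook proof for the plain ADMM [2, Appendix A]: one inequality produces two nonnegative squares and a cross term, and monotonicity disposes of the cross term.

Our contribution is this proof; the threshold in (1.6) is due to [8, 9]. The norm $\|\cdot\|_H$ below is that of [5]. The correction term $\|y^k-y^{k-1}\|_N^2$, and the comparison of successive $y$-subproblems that produces it, are taken from [5, 7]. For $\alpha=0$, the squared midpoint residual is implicit in a Cauchy–Schwarz step of [8], and it occurs in primal-dual variables as one of the squares in [1, Lemma 4]. Here it is the working variable from the start, for every $\alpha$, and this is what removes the remaining estimates.

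Sect. 2 fixes the assumptions and notation, and Sect. 3 rewrites the method around the midpoint. Sect. 4 proves convergence and Sect. 5 the rate. Sect. 6 gives three examples that the proofs do not use, and Sect. 7 concludes.

## 2 Preliminaries

### 2.1 Saddle point reformulation of (1.1)

Write $w=(x,y,\lambda)$, $v=(y,\lambda)$ and $\Omega=\mathcal X\times\mathcal Y\times\Re^m$. Let $f$ equal $\theta_1$ on $\mathcal X$ and $+\infty$ elsewhere, and define $g$ in the same way from $\theta_2$ and $\mathcal Y$. Both functions are closed, proper and convex, so $\partial f$ and $\partial g$ are monotone and have closed graphs. A point $w^*$ is a saddle point of $\mathcal L$ on $\Omega$ exactly when

$$A^T\lambda^*\in\partial f(x^*),\qquad B^T\lambda^*\in\partial g(y^*),\qquad Ax^*+By^*=b. \tag{2.1}$$

Let $\Omega^*$ be the set of saddle points and $\mathcal V^*$ the set of their components $v^*$.

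**Standing assumptions.** The set $\Omega^*$ is nonempty, and the method is well defined, that is, $\mathcal L_\beta(\cdot,y,\lambda)$ attains its minimum on $\mathcal X$ for every $(y,\lambda)$.

Both assumptions are implicit in [5]; on the second, see Example 6.3. The $y$-subproblem is strongly convex, so it always has a unique solution.

Accuracy is measured by the gap

$$\Gamma(\tilde w,w)=\mathcal L(\tilde x,\tilde y,\lambda)-\mathcal L(x,y,\tilde\lambda),\qquad \tilde w,w\in\Omega. \tag{2.2}$$

It is convex in $\tilde w$, and it is nonnegative when $w\in\Omega^*$. In the variational inequality notation of [5], it equals $\theta(\tilde u)-\theta(u)+(\tilde w-w)^TF(w)$.

### 2.2 Notation

Let $D=rI-\beta B^TB\succ0$, so that $D_0=\tau D-(1-\tau)\beta B^TB$. Define

$$N=\tau D+(1-\tau)\beta B^TB,\qquad S=\tau rI-\alpha\beta B^TB,\qquad \|v\|_H^2=\|y\|_S^2+\frac{\|\lambda-\alpha\beta By\|^2}{(1+\alpha)\beta}. \tag{2.3}$$

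The lower bound in (1.6) gives

$$S\succeq\tau D+\tfrac{3(1-\alpha)}4\beta B^TB,\qquad D_0+\tfrac{1-\alpha}2\beta B^TB\succeq N. \tag{2.4}$$

Indeed, the two sides differ by $(\tau-\frac{3+\alpha}4)\beta B^TB$ in the first relation and by twice this matrix in the second. Under (1.6), $S$ and $N$ are positive definite, so $\|\cdot\|_H$ is a norm whatever the rank of $B$.

Replacing $(A,B,b,\lambda)$ by $(\sqrt\beta A,\sqrt\beta B,\sqrt\beta b,\lambda/\sqrt\beta)$ turns the penalty into $1$. It leaves $x^k$, $y^k$, the matrices $D,D_0,N,S$, the gap and the $H$-norm unchanged. **From now on we therefore take $\beta=1$.** Theorems 4.1 and 5.1 hold as written for every $\beta>0$.

## 3 Midpoint interpretation

For a sequence generated by (1.3), put

$$d^k=y^{k+1}-y^k,\qquad h^k=\tfrac12Bd^k,\qquad p^k=Ax^{k+1}+\tfrac12B(y^k+y^{k+1})-b. \tag{3.1}$$

We call $p^k$ the midpoint residual. The residuals in the two multiplier updates are $p^k-h^k$ and $p^k+h^k$. Defining $\tilde\lambda^k$ by the first equation below, we have

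$$\tilde\lambda^k=\lambda^k-(p^k-h^k),\qquad \lambda^{k+1}=\lambda^k-(1+\alpha)p^k-(1-\alpha)h^k. \tag{3.2}$$

The optimality conditions of the two subproblems read

$$A^T\tilde\lambda^k\in\partial f(x^{k+1}),\qquad B^T\lambda^{k+1}-D_0d^k\in\partial g(y^{k+1}). \tag{3.3}$$

As in [5], we write $\tilde w^k=(x^{k+1},y^{k+1},\tilde\lambda^k)$.

## 4 Global convergence

In this section the iterates come from (1.3), with parameters satisfying (1.4) and (1.6). The first lemma compares an iterate with an arbitrary point.

**Lemma 4.1.** *For all $k\ge0$ and $w\in\Omega$,*

$$2\Gamma(\tilde w^k,w)+(1-\alpha)\|p^k\|^2+\tau\|d^k\|_D^2\le\|v^k-v\|_H^2-\|v^{k+1}-v\|_H^2+(1-\alpha)(p^k)^TBd^k. \tag{4.1}$$

*Proof.* We drop the index $k$ from $d,h,p$. By (3.2), $\tilde\lambda^k-\lambda^{k+1}=\alpha(p+h)+(1-\alpha)Bd$. Since $S=D_0+(1-\alpha)B^TB$, the subgradient of $g$ in (3.3) equals $B^T\tilde\lambda^k-\alpha B^T(p+h)-Sd$. The two subgradient inequalities therefore add up to

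$$\mathcal L(x^{k+1},y^{k+1},\tilde\lambda^k)-\mathcal L(x,y,\tilde\lambda^k)\le-(y^{k+1}-y)^T\big(\alpha B^T(p+h)+Sd\big).$$

Changing $\tilde\lambda^k$ to $\lambda$ in the first Lagrangian adds $(\tilde\lambda^k-\lambda)^T(p+h)$, so

$$\Gamma(\tilde w^k,w)\le\big[\tilde\lambda^k-\lambda-\alpha B(y^{k+1}-y)\big]^T(p+h)-(y^{k+1}-y)^TSd. \tag{4.2}$$

Let $z^j=\lambda^j-\lambda-\alpha B(y^j-y)$, so that $\|v^j-v\|_H^2=\|y^j-y\|_S^2+\frac1{1+\alpha}\|z^j\|^2$. By (3.2), $z^k-z^{k+1}=(1+\alpha)(p+h)$, and the bracket in (4.2) equals

$$z^k-(p-h)-2\alpha h=\tfrac12(z^k+z^{k+1})-\tfrac{1-\alpha}2(p-3h).$$

We insert this into (4.2) and use

$$(z^k+z^{k+1})^T(p+h)=\frac{\|z^k\|^2-\|z^{k+1}\|^2}{1+\alpha},\qquad -2(y^{k+1}-y)^TSd=\|y^k-y\|_S^2-\|y^{k+1}-y\|_S^2-\|d\|_S^2.$$

The result is

$$2\Gamma(\tilde w^k,w)\le\|v^k-v\|_H^2-\|v^{k+1}-v\|_H^2-\|d\|_S^2-(1-\alpha)(p-3h)^T(p+h).$$

Since $(p-3h)^T(p+h)=\|p\|^2-p^TBd-\frac34\|Bd\|^2$, the first relation in (2.4) gives (4.1). □

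The second lemma bounds the cross term by comparing an iterate with its predecessor.

**Lemma 4.2.** *For all $k\ge1$,*

$$2(1+\alpha)(p^k)^TBd^k\le\|d^{k-1}\|_N^2-\|d^k\|_N^2. \tag{4.3}$$

*Proof.* By (3.3) at steps $k$ and $k-1$ and the monotonicity of $\partial g$,

$$(d^k)^T\big(B^T(\lambda^{k+1}-\lambda^k)-D_0d^k+D_0d^{k-1}\big)\ge0.$$

Using (3.2) and then the second relation in (2.4), we get

$$(1+\alpha)(p^k)^TBd^k\le(d^k)^TD_0d^{k-1}-\|d^k\|_{D_0}^2-\tfrac{1-\alpha}2\|Bd^k\|^2\le(d^k)^TD_0d^{k-1}-\|d^k\|_N^2.$$

Finally, $2(d^k)^TD_0d^{k-1}\le\|d^k\|_N^2+\|d^{k-1}\|_N^2$, because the right side exceeds the left by $\tau\|d^k-d^{k-1}\|_D^2+(1-\tau)\|B(d^k+d^{k-1})\|^2$. □

For $k\ge1$ define

$$E_k(v)=\|v^k-v\|_H^2+\frac{1-\alpha}{2(1+\alpha)}\|y^k-y^{k-1}\|_N^2.$$

Substituting (4.3) into (4.1) gives

$$2\Gamma(\tilde w^k,w)+(1-\alpha)\|p^k\|^2+\tau\|d^k\|_D^2\le E_k(v)-E_{k+1}(v)\qquad(k\ge1,\ w\in\Omega). \tag{4.4}$$

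Both theorems follow from this inequality.

**Theorem 4.1.** *Under the standing assumptions, let the parameters satisfy (1.4) and (1.6). Then every sequence $\{v^k\}$ generated by (1.3) converges to a point of $\mathcal V^*$. In particular, this holds for every $\tau$ in the range (1.5).*

*Proof.* For $w^*\in\Omega^*$ we have $\Gamma(\tilde w^k,w^*)\ge0$. By (4.4), $E_k(v^*)$ is nonincreasing and $\sum_k(\|p^k\|^2+\|d^k\|_D^2)<\infty$. Thus $\{v^k\}$ is bounded, $p^k\to0$ and $d^k\to0$.

Choose a convergent subsequence $v^{k_j}\to v^\infty=(y^\infty,\lambda^\infty)$. By (3.1) and (3.2),

$$\tilde\lambda^{k_j}\to\lambda^\infty,\qquad Ax^{k_j+1}\to b-By^\infty.$$

Since $B^T\lambda^k-D_0d^{k-1}\in\partial g(y^k)$ and $\partial g$ has a closed graph, $B^T\lambda^\infty\in\partial g(y^\infty)$.

Let $x^\infty$ minimize $\mathcal L_\beta(\cdot,y^\infty,\lambda^\infty)$ on $\mathcal X$, and put $e=Ax^\infty+By^\infty-b$. Then $A^T(\lambda^\infty-e)\in\partial f(x^\infty)$, so (3.3) and the monotonicity of $\partial f$ give

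$$0\le(\lambda^\infty-e-\tilde\lambda^{k_j})^T(Ax^\infty-Ax^{k_j+1})\longrightarrow-\|e\|^2.$$

Hence $e=0$, and $(x^\infty,y^\infty,\lambda^\infty)$ satisfies (2.1).

It follows that $v^\infty\in\mathcal V^*$, so $E_k(v^\infty)$ is nonincreasing. It tends to zero along $\{k_j\}$, and therefore $\|v^k-v^\infty\|_H^2\le E_k(v^\infty)\to0$. □

## 5 Convergence rate

**Theorem 5.1.** *Let the iterates be generated by (1.3), with parameters satisfying (1.4) and (1.6), and let $\tilde w_t=\frac1t\sum_{k=1}^t\tilde w^k$. Then $\tilde w_t\in\Omega$, and for all $t\ge1$ and $w\in\Omega$,*

$$\Gamma(\tilde w_t,w)\le\frac1{2t}\Big(\|v-v^1\|_H^2+\frac{1-\alpha}{2(1+\alpha)}\big[\tau\|y^0-y^1\|_D^2+(1-\tau)\beta\|B(y^0-y^1)\|^2\big]\Big). \tag{5.1}$$

*Proof.* The set $\Omega$ and the function $\Gamma(\cdot,w)$ are convex. Summing (4.4) therefore gives

$$2t\,\Gamma(\tilde w_t,w)\le2\sum_{k=1}^t\Gamma(\tilde w^k,w)\le E_1(v),$$

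which is (5.1). □

The bound in [5, Theorem 5.2] is (5.1) with $\frac{1-\alpha}{(1+\alpha)^2}$ in place of $\frac{1-\alpha}{2(1+\alpha)}$. As $1+\alpha<2$, Theorem 5.1 implies it.

## 6 Examples

The examples below concern the threshold, the correction term in $E_k$ and the solvability assumption. In all of them $\beta=B=1$ and $b=0$, and we write $s=\tau r$.

**Example 6.1 (the threshold is optimal; cf. [8, 9]).** Let $A=1$, $\theta_1=\theta_2=0$, $\mathcal X=\{0\}$ and $\mathcal Y=\Re$. One step of (1.3) is the linear map

$$T_1(y,\lambda)=\big(y+q/s,\ (1-1/s)q\big),\qquad q=\lambda-(1+\alpha)y.$$

If $0<\tau<\frac{3+\alpha}4$, we may choose $r>1$ with $s=\frac{3+\alpha}4$. Then $T_1$ sends $(1,-\frac{1-\alpha}2)$ to its negative, so the iterates from that point do not converge.

**Example 6.2 (a norm alone does not suffice).** Exchange $\mathcal X$ and $\mathcal Y$ in Example 6.1. The step becomes $T_2(y,\lambda)=(0,\,y-\alpha\lambda)$, and both problems have $\mathcal V^*=\{0\}$. We compute

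$$T_2T_1(0,1)=\big(0,\ 1+(1+\alpha)(1/s-1)\big).$$

If $0<s<1$, then $T_2T_1$ has an eigenvalue greater than $1$. So in any norm on $\Re^2$, at least one of $T_1,T_2$ moves some point farther from the solution. Hence $E_k$ cannot be replaced by a squared distance, in a norm depending only on $A$, $B$ and the parameters, that is nonincreasing from every point.

**Example 6.3 (solvability along one trajectory does not suffice).** The role of solvable subproblems in the ADMM was stressed in [3]. Take $\alpha=0$, $\tau=0.8$ and $r=1.25$, which satisfy (1.4) and (1.5). Let

$$\mathcal X=\{x\in\Re^2\mid x_1>0,\ x_1x_2\ge1\},\quad Ax=x_1,\quad \mathcal Y=\Re,\quad \theta_1=0,\quad \theta_2(y)=\max\{y,0\}^2.$$

Every feasible pair, together with $\lambda=0$, is a saddle point. The sequence $x^{k+1}=(3^{-k},3^k)$, $y^k=3^{-k}$, $\lambda^k=2\cdot3^{-k}$ satisfies (1.3). The limit $v^\infty=(0,0)$ is not in $\mathcal V^*$, because feasibility forces $y<0$. Thus the second standing assumption cannot simply be dropped, either here or in [5].

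## 7 Conclusions

Written in terms of the midpoint residual, the symmetric ADMM with an indefinite proximal term can be analyzed much like the plain ADMM. Two subgradient inequalities and one monotonicity inequality give the descent estimate (4.4). When a saddle point exists and the subproblems are solvable, this estimate yields the convergence theorem and the ergodic rate of Gao and Ma for all $\alpha\in(-1,1)$, $r>\beta\|B^TB\|$ and $\tau\in[\frac{3+\alpha}4,1]$. The rate constant is no larger than theirs, and no rank condition is needed.
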